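\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\diag}{diag}

\title{Optimization without Sampling on Discrete Domains\\ with Applications to Deterministic Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a deterministic algorithm can optimize a distribution that is easy to sample from. Let $\mu$ be a density on the size $k$ subsets of a ground set, given by a value oracle. Anari and Vuong showed that local search finds $\max\mu(\cdot)$ within a factor of $k^{O(k)}$ whenever down-up walks mix rapidly under all external fields. We show that no deterministic algorithm does substantially better. For $\alpha$-fractionally log-concave densities, the best factor attainable with polynomially many queries is $k^{(2-\alpha\pm o(1))k}$, and local search attains it. Under the mixing hypothesis alone, the optimal constant in the exponent is $2$.

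For log-concave polynomials we obtain a discrete analogue of the B\'ar\'any--F\"uredi theorem. The best deterministic factor is $k^{(1\pm o(1))k}$ for both the largest coefficient and the sum of the coefficients, whereas randomized algorithms achieve $O(e^k)$ and $1+\epsilon$. Our main tool is a construction of log-concave polynomials from arbitrary Lipschitz concave functions.
\end{abstract}

\section{Introduction}

In continuous domains, the role of randomness in oracle algorithms is well understood. Convex optimization does not need it, and volume computation does. Random walks estimate the volume of a convex body in $\R^d$ to any desired accuracy \cite{DFK91}, while every deterministic algorithm making polynomially many queries loses a factor of $(\Omega(d/\log d))^d$ \cite{Ele86,BF87}.

On discrete domains, the counterpart of convexity for sampling is log-concavity of the generating polynomial \cite{AOV18,ALOV19,BH20}, together with its fractional relaxation \cite{AASV21}. Anari and Vuong \cite{AV21} showed that these properties also give an approximation algorithm for optimization. Random walks appear in the analysis, but the algorithm itself is a deterministic local search. Is local search the best way to optimize such distributions without sampling, and does giving up sampling cost anything? We show that the answer to both questions is yes.

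Let $\mu:\binom{[n]}{k}\to\R_{\geq0}$ be an unnormalized density, and let $\OPT=\max_S\mu(S)$. An algorithm for \emph{MAP inference} receives an oracle for the values $\mu(S)$ and a starting set $S_0$ with $\mu(S_0)\geq2^{-\mathrm{poly}(n)}\OPT$. It has approximation factor $C$ if its output $S$ always satisfies $C\mu(S)\geq\OPT$. Our lower bounds count only queries.

Write $d(S,T)=|S\setminus T|$, and let $\cN_r(S)$ be the family of size $k$ sets within distance $r$ of $S$. \emph{Local search of radius $r$} moves from $S$ to a set of more than twice the value in $\cN_r(S)$, for as long as such a set exists.

\begin{definition}[Down-Up Walks and External Fields]
One step of the $k\leftrightarrow(k-r)$ down-up walk deletes $r$ uniformly random elements from the current set, and completes the remainder to a size $k$ set $U$ with probability proportional to $\mu(U)$. For $\lambda\in\R^n_{\geq0}$, the density $\lambda*\mu$ is given by $S\mapsto\mu(S)\lambda^S$, where $\lambda^S=\prod_{i\in S}\lambda_i$.
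\end{definition}

\begin{definition}[Fractional Log-Concavity \cite{AASV21}]
Let $g_\mu(z)=\sum_S\mu(S)z^S$. For $\alpha\in(0,1]$, the density $\mu$ is \emph{$\alpha$-fractionally log-concave} if $\log g_\mu(z_1^\alpha,\dots,z_n^\alpha)$ is concave on $\R^n_{>0}$. When $\alpha=1$ we call $\mu$ \emph{log-concave}.
\end{definition}

Matroids and symmetric determinantal point processes (DPPs) are log-concave, and nonsymmetric DPPs are fractionally log-concave \cite{AOV18,AASV21}. The main theorem of \cite{AV21} says that local search has factor $k^{O(k)}$ if some $k\leftrightarrow(k-O(1))$ walk has spectral gap $k^{-O(1)}$ under every external field. This hypothesis holds for $\alpha$-fractionally log-concave densities when $\alpha$ is fixed.

For $1\leq q\leq k/3$, define
\[
\rho(k,q)=c_0\cdot\frac{k/q}{\log^5(k/q)},
\]
where $c_0>0$ is an absolute constant fixed in Section~\ref{sec:lower}. The following is our main result.

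\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1]$, and consider MAP inference on $\alpha$-fractionally log-concave densities.
\begin{enumerate}
\item[(i)] Let $1\leq q\leq k/3$ and $n\geq k^2/q$. Every deterministic algorithm that makes at most $e^q-1$ queries has approximation factor at least $\rho(k,q)^{(2-\alpha)k}$.
\item[(ii)] Let $1/\alpha\leq r\leq k$. Local search of radius $r$ makes $n^{2r}\,\mathrm{poly}(n)$ queries and has approximation factor $2^{O(k)}(k/r)^{(2-\alpha)k}$. The hidden constant depends only on $\alpha$.
\end{enumerate}
\end{theorem}

Taking $n=k^2$, we see that the best deterministic factor with polynomially many queries is
\[
k^{(2-\alpha\pm o(1))k}.
\]
With $\exp(k^\theta)$ queries, for a fixed $\theta\in(0,1)$, it is $k^{((1-\theta)(2-\alpha)\pm o(1))k}$. Local search attains the optimal exponent at each of these budgets. We also find the best constant in the exponent under the general hypothesis of \cite{AV21}.

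\begin{theorem}\label{thm:gap}
Let $\mathcal{M}(r_0,c)$ be the class of densities whose $k\leftrightarrow(k-r_0)$ down-up walk has spectral gap at least $k^{-c}$ under all external fields. Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] For all $r_0$ and $c$, local search of radius $r_0+\lceil c/\epsilon\rceil$ has factor $2^{O(k)}k^{(2+\epsilon)k}$ on $\mathcal{M}(r_0,c)$.
\item[(ii)] There are constants $r_0$ and $c$ for which no deterministic algorithm making $\mathrm{poly}(n)$ queries has factor $k^{(2-\epsilon)k}$ on $\mathcal{M}(r_0,c)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Two kinds of evidence for the near-optimality of $k^{O(k)}$ are given in \cite{AV21}. The first is NP-hardness within $2^{\Omega(k)}$ for symmetric DPPs \cite{CM10}. The second is an example, built from a Hadamard matrix, on which local search loses $k^{\Omega(k)}$ \cite{AV20}. That example says nothing about other algorithms, since symmetric DPPs admit a $2^{O(k)}$-approximation \cite{Nik15}. To our knowledge, Theorem~\ref{thm:main} gives the first superexponential lower bound for log-concave densities against all deterministic algorithms. For $\alpha=1$, part (ii) sharpens the bound $k^{2k}$ of \cite{ALOVV21}.
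\end{remark}

\subsection{MAP Inference on Log-Concave Distributions}

For matroids and valuated matroids, deterministic algorithms solve MAP inference exactly. For symmetric DPPs, Nikolov \cite{Nik15} obtains the factor $e^{k+o(k)}$ by maximizing $\log g_\mu$ over a simplex and rounding. His relaxation is concave for every log-concave $\mu$, and random walks allow one to solve it using only the value oracle. This is a combination of known ideas, and we include a short proof for comparison.

\begin{proposition}\label{prop:random}
There is a randomized polynomial time algorithm that, for every log-concave $\mu$, finds a set $S$ with $4e^k\mu(S)\geq\OPT$ with probability at least $2/3$.
\end{proposition}

Theorem~\ref{thm:main} shows that the sampling in this algorithm cannot be removed. Setting $q=\epsilon k$ for a small constant $\epsilon$ gives an exponential separation.

\begin{corollary}\label{cor:separation}
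For every constant $C$, a deterministic $C^k$-approximation for MAP inference on log-concave densities requires $2^{\Omega(k)}$ queries, even when $n=O(k)$.
\end{corollary}

One can run a randomized algorithm on every seed and keep the best output. Hence any $2^{O(k)}$-approximation that makes polynomially many queries must use $\Omega(k)$ random bits. This contrasts with the continuous setting, where the mode of a log-concave density can be approximated deterministically.

\subsection{Deterministic Counting}

Let $Z_\mu=\sum_S\mu(S)$. An estimate $\hat Z$ has factor $C$ if $\hat Z\leq Z_\mu\leq C\hat Z$. For log-concave $\mu$, randomized algorithms achieve the factor $1+\epsilon$ \cite{ALOV19}. For the bases of a matroid, Anari, Oveis Gharan, and Vinzant \cite{AOV18} gave a deterministic algorithm with factor $2^{O(k)}$, and Azar, Broder, and Frieze \cite{ABF94} proved a deterministic lower bound of $2^{\Omega(k/\log^2n)}$. We show that the guarantee for matroids does not extend to log-concave polynomials. These behave like convex bodies instead.

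\begin{theorem}\label{thm:count}
Consider the problem of estimating $Z_\mu$ for log-concave $\mu$.
\begin{enumerate}
\item[(i)] Let $1\leq q\leq k/3$ and $n\geq k^2/q$. Every deterministic algorithm that makes at most $e^q-1$ queries has factor at least $\rho(k,q)^k$.
\item[(ii)] For $1\leq r\leq k$, there is a deterministic algorithm that makes $n^{2r}\,\mathrm{poly}(n)$ queries and has factor $2^{O(k)}(k/r)^k$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $n=k^2$, the upper and lower bounds in Theorems~\ref{thm:main} and~\ref{thm:count} differ by $(\log k)^{O(k)}$, and we do not close this gap. The lower bounds are unconditional, but they concern the oracle model and do not apply to a DPP given by its kernel. We do not know whether they extend to strongly Rayleigh densities.
\end{remark}

\subsection{Techniques}

As in \cite{Ele86,BF87,ABF94}, we run the algorithm on a fixed simple instance, and then construct a very different instance that gives the same answers. Our simple instance is $\mu\equiv1$. Thus, for an \emph{arbitrary} small family $\cQ$ of sets, we need a log-concave density that equals $1$ on $\cQ$ and is typically about $k^k$ elsewhere.

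If $\cQ$ consists of a single set $A$, the density $S\mapsto d(S,A)!$ works, with no room to spare in the eigenvalue conditions for log-concavity. For a general family one would like to use the distance to $\cQ$. This is a minimum of linear functions of $\one_S$, so it is concave in the ordinary sense. That is not enough: the eigenvalue conditions involve entrywise exponentials of second differences, and they can fail where the nearest member of $\cQ$ changes. We show that Gaussian smoothing repairs this, with an amount of noise that does not depend on the dimension.

\begin{theorem}\label{thm:embed}
Let $\ell\geq1$, and let $\Psi:\R^n\to\R$ be concave with $|\Psi(x)-\Psi(y)|\leq\ell\|x-y\|_1$. Let $\xi\sim N(0,s^2I)$ with $s\geq34\ell$. Then, for all $2\leq k\leq n$, the density
\[
\mu(S)=\exp\bigl(\E\,\Psi(\one_S+\xi)\bigr)
\]
on $\binom{[n]}{k}$ is log-concave.
\end{theorem}

Soft maxima and Gaussian smoothing are standard in convex optimization \cite{Nes05,DBW12}. The fact we exploit is that, after smoothing, the \emph{discrete} second differences are exactly the off-diagonal entries of a semidefinite matrix, and each row of them has small Euclidean norm.

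To reach $k^k$, we compose a smoothed distance to $\cQ$ with a convex function that grows like $t\log t$. At distance $t$ its curvature is $1/t$, while the relevant part of the gradient of the smoothed distance has squared norm at most roughly $t$. The eigenvalue conditions can just absorb the product. For $\alpha<1$ we gain a further factor of about $k^{(1-\alpha)k}$ by averaging over an external field on a set that all the queries nearly avoid. Pr\'ekopa's theorem shows that the average is $\alpha$-fractionally log-concave.

Our upper bounds follow \cite{AV21} in applying an external field to the union of a local and a global optimum. We then compare the masses of the layers at different distances from the local optimum.

\section{Preliminaries}

Logarithms are natural unless a base is given. We write $\one_S$ for the indicator vector of $S$, $e_i$ for the $i$-th basis vector, and $R+i+j$ for $R\cup\{i,j\}$. The all-ones matrix is $J$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $x\in\R^n_{\geq0}$ with $\sum_ix_i\leq k+1$, we will use
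\begin{equation}\label{eq:ek}
\sum_{S\in\binom{[n]}{k}}x^S\leq\frac{(k+1)^k}{k!}=\prod_{j=1}^k\Bigl(1+\frac1j\Bigr)^j\leq e^k.
\end{equation}

\subsection{Log-Concavity}

External fields preserve $\alpha$-fractional log-concavity. Since $g_\mu$ is nondecreasing in each variable, a log-concave density is $\alpha$-fractionally log-concave for every $\alpha\in(0,1]$. Concavity inequalities extend to the closed orthant by continuity of $g_\mu$.

For $R\in\binom{[n]}{k-2}$, the \emph{link matrix} of $\mu$ at $R$ is indexed by $[n]\setminus R$. It has zero diagonal and off-diagonal entries $\mu(R+i+j)$.

\begin{theorem}[{\cite[Theorem 3.2]{ALOV18}, \cite[Theorems 2.25 and 2.30]{BH20}}]\label{thm:criterion}
Let $k\geq2$ and $\mu:\binom{[n]}{k}\to\R_{>0}$. If every link matrix of $\mu$ has at most one positive eigenvalue, then $\mu$ is log-concave.
\end{theorem}

A \emph{rescaling} of a symmetric matrix $C$ is a matrix $\diag(u)\,C\diag(u)$ with $u>0$. If $C\preceq J$, then every rescaling of $C$ has at most one positive eigenvalue. For example, $\mu\equiv1$ is log-concave.

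\begin{theorem}[\cite{Pre73}]\label{thm:prekopa}
If $f(z,t)$ is log-concave on $\R^n_{>0}\times\R_{>0}$ and integrable in $t$, then $z\mapsto\int_0^\infty f(z,t)\,dt$ is log-concave on $\R^n_{>0}$.
\end{theorem}

\subsection{Down-Up Walks}

The down-up walk $P$ on a density $w$ is reversible with respect to $w$. Suppose it has spectral gap at least $\gamma$. The Poincar\'e inequality for the indicator of a family $\cA$ gives
\begin{equation}\label{eq:flow}
\sum_{U\in\cA,\,V\notin\cA}w(U)P(U,V)\geq\gamma\,\frac{w(\cA)\,w(\cA^c)}{w(\cA)+w(\cA^c)}\geq\frac\gamma2\min\{w(\cA),w(\cA^c)\}.
\end{equation}

\begin{theorem}[\cite{AASV21,AJKPV21}]\label{thm:flcgap}
For fixed $\alpha$, the $k\leftrightarrow(k-\lceil1/\alpha\rceil)$ down-up walk on an $\alpha$-fractionally log-concave density has spectral gap $\Omega(k^{-1/\alpha})$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1]{ALOVV21}}]\label{thm:mix}
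For log-concave $\mu$, the $k\leftrightarrow(k-1)$ down-up walk started anywhere in the support is within total variation distance $\epsilon$ of its stationary distribution after $O(k\log(k/\epsilon))$ steps.
\end{theorem}

\section{Upper Bounds via Local Search}

In this section we prove the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:gap}. Call $S$ an \emph{$r$-local maximum} if $\mu(S)>0$ and $\mu(U)\leq2\mu(S)$ for all $U\in\cN_r(S)$. Local search reaches such a set in at most $1+\log_2(\OPT/\mu(S_0))$ rounds, and each round makes at most $n^{2r}$ queries.

\begin{lemma}\label{lem:lsflc}
Let $\mu$ be $\alpha$-fractionally log-concave and let $1/\alpha\leq r\leq k$. Every $r$-local maximum $S$ satisfies $\OPT\leq C_\alpha^k(k/r)^{(2-\alpha)k}\mu(S)$, where $C_\alpha$ depends only on $\alpha$.
\end{lemma}

\begin{lemma}\label{lem:lsgap}
Suppose that the $k\leftrightarrow(k-r_0)$ walk has spectral gap at least $\gamma\in(0,1]$ under all external fields. For $r\geq r_0$, every $r$-local maximum $S$ satisfies
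\[
\OPT\leq\bigl(32k^2\gamma^{-1/(r-r_0+1)}\bigr)^k\mu(S).
\]
\end{lemma}

Theorem~\ref{thm:main}(ii) and Theorem~\ref{thm:gap}(i) follow directly. The two proofs share the following notation. Normalize so that $\mu(S)=1$, let $T$ be a global maximum, and put $d=d(S,T)$. If $d\leq r$ then $\OPT\leq2$, so assume that $d>r$. Define
\[
f(t)=g_\mu(\one_S+t\one_{T\setminus S})=\sum_{j=0}^da_jt^j.
\]
Then $a_0=1$ and $a_d\geq\OPT$. Local optimality gives $a_j\leq2\binom kj^2$ for $j\leq r$. Hence, for $t>0$,
\begin{equation}\label{eq:low}
\sum_{j=1}^ra_jt^j\leq2\bigl((1+\sqrt t)^{2k}-1\bigr)\leq2\bigl(e^{2k\sqrt t}-1\bigr).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lsflc}]
Let $X_t$ take the value $j$ with probability $a_jt^j/f(t)$. Denote its mean by $m(t)$ and its variance by $v(t)=tm'(t)$. The function $u(s)=\log f(s^\alpha)$ is concave, with $u(0)=0$ and $u'(s)=\alpha m(s^\alpha)/s$. The inequalities $u''(s)\leq0$ and $u(s)\geq su'(s)$ therefore read
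\begin{equation}\label{eq:var}
v(t)\leq m(t)/\alpha,\qquad\log f(t)\geq\alpha\,m(t).
\end{equation}

The mean increases continuously from $0$ to $d$, so $m(t_1)=\alpha r/2$ for some $t_1$. We first bound $t_1$ from below. Since $r\geq1/\alpha$, we have $r+1-1/\alpha\geq\alpha r$. With $X=X_{t_1}$ and $m=m(t_1)$, inequality \eqref{eq:var} gives
\[
\E[X(r+1-X)]\geq m(r+1-1/\alpha-m)\geq\alpha^2r^2/4.
\]
The quantity $X(r+1-X)$ is at most $r^2$, and it is nonpositive unless $1\leq X\leq r$. Thus $\Pb[1\leq X\leq r]\geq\alpha^2/4$. By \eqref{eq:low} and \eqref{eq:var},
\[
2\bigl(e^{2k\sqrt{t_1}}-1\bigr)\geq\frac{\alpha^2}{4}f(t_1)\geq\frac{\alpha^2}{4}e^{\alpha^2r/2}.
\]
It follows that $t_1\geq t_0:=(c_\alpha r/k)^2$, where
\[
c_\alpha=\min\Bigl\{1,\ \inf_{y\geq1}\frac1{2y}\log\Bigl(1+\frac{\alpha^2}8e^{\alpha^2y/2}\Bigr)\Bigr\}>0.
\]

Now $m(t_0)\leq r/2$, so $\Pb[X_{t_0}\leq r]\geq1/2$ by Markov's inequality. By \eqref{eq:low}, we get $f(t_0)\leq4e^{2r}\leq e^{4r}$. Put
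\[
t=(k/r)^\alpha t_0=c_\alpha^2(r/k)^{2-\alpha}\leq1.
\]
Concavity of $u$ and $u(0)=0$ give $\log f(t)\leq(k/r)\log f(t_0)\leq4k$. We conclude that $\OPT\leq f(t)t^{-d}\leq e^{4k}t^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lsgap}]
Let $s=r-r_0+1$ and $t=(\gamma/16)^{1/s}/(2k^2)$. Consider the density $w=(\one_S+t\one_{T\setminus S})*\mu$ and the family $\cA=\cN_{s-1}(S)$. A step that leaves $\cA$ ends at distance between $s$ and $r$ from $S$. By stationarity, the left side of \eqref{eq:flow} is at most
\[
\sum_{j=s}^ra_jt^j\leq2\sum_{j\geq s}(k^2t)^j\leq4(k^2t)^s\leq\gamma/4.
\]
So $\min\{w(\cA),w(\cA^c)\}\leq1/2$. Since $w(\cA)\geq w(S)=1$, we have $w(\cA^c)\leq1/2$. As $T\notin\cA$, this gives $\OPT\leq t^{-d}\leq t^{-k}$.
\end{proof}

\section{From Concave Functions to Log-Concave Distributions}\label{sec:smooth}

In this section we prove Theorem~\ref{thm:embed}, along with the stronger form of it that the lower bound requires. It is convenient to change signs and work with convex functions.

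\begin{definition}
Let $\sigma\geq2$. A convex, twice continuously differentiable function $\Phi:\R^n\to\R$ is \emph{$\sigma$-admissible} if $0\leq\partial_i\Phi\leq1$ and $\partial_{ii}\Phi\leq1/\sigma$ everywhere, for all $i$. Its \emph{smoothing} is $h(x)=\E\,\Phi(x+\xi)$, where $\xi\sim N(0,\sigma^2I)$.
\end{definition}

Fix a $\sigma$-admissible $\Phi$ and a set $R\subseteq[n]$, and write $x=\one_R$. All matrices in this section are symmetric and are indexed by $[n]\setminus R$. Define the first differences and their sum by
\[
p_i=h(x+e_i)-h(x)\in[0,1],\qquad P=\sum_{i\notin R}p_i.
\]
Let $B$ have zero diagonal and off-diagonal entries
\[
B_{ij}=h(x+e_i+e_j)-h(x+e_i)-h(x+e_j)+h(x).
\]
Note that $p_i+p_j+B_{ij}=h(x+e_i+e_j)-h(x)\in[0,2]$ for $i\neq j$.

\begin{lemma}\label{lem:smooth}
We have $B\succeq-(2/\sigma)I$. Moreover, $\sum_jB_{ij}^2\leq2p_i/\sigma^2$ for every $i$.
\end{lemma}

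\begin{lemma}\label{lem:compose}
Let $\psi:[0,2]\to\R$ be convex and differentiable, with $-\Lambda\leq\psi'\leq0$, and suppose that $\psi'$ is $\kappa$-Lipschitz. Assume that
\[
0<\delta\leq1/12,\qquad\Lambda\leq\delta\sigma,\qquad\kappa\leq\delta,\qquad\kappa P\leq1.
\]
Then the matrix with zero diagonal and off-diagonal entries $\exp\psi(p_i+p_j+B_{ij})$ is a rescaling of $J-I+N$, where $N$ has zero diagonal and satisfies
\[
N\preceq(\kappa P+6\delta)I,\qquad\sum_jN_{ij}^2\leq p_i\quad\text{for every }i.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $w_s(y)=\exp((sy-s^2/2)/\sigma^2)$ be the density of $N(s,\sigma^2)$ with respect to $N(0,\sigma^2)$. Then $\E\,w_s(\xi_i)=1$ and $\E[w_s(\xi_i)w_t(\xi_i)]=e^{st/\sigma^2}$. Put $w=\int_0^1w_s\,ds$. For $i\neq j$ the coordinates $\xi_i$ and $\xi_j$ are independent, so
\[
B_{ij}=\int_0^1\!\!\int_0^1\E\,\partial_{ij}\Phi(x+\xi+se_i+te_j)\,ds\,dt
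=\E\bigl[w(\xi_i)\,\partial_{ij}\Phi(x+\xi)\,w(\xi_j)\bigr].
\]
Let $\tilde B$ be the matrix defined by the last expression for all $i$ and $j$, including $i=j$. It is an average of rescalings of positive semidefinite matrices, so $\tilde B\succeq0$. Its diagonal entries are at most $\E\,w(\xi_i)^2/\sigma\leq e^{1/\sigma^2}/\sigma\leq2/\sigma$. Since $B$ is obtained from $\tilde B$ by deleting the diagonal, the first claim follows.

For the second claim, fix $i$ and let $\Delta=\Phi(x+\xi+e_i)-\Phi(x+\xi)$. Then $\Delta\in[0,1]$ and $\E\Delta=p_i$. For $j\neq i$,
\[
B_{ij}=\E\bigl[\Delta\cdot(w_1(\xi_j)-1)\bigr].
\]
The variables $w_1(\xi_j)-1$ are independent, with mean zero and variance $e^{1/\sigma^2}-1\leq2/\sigma^2$. Bessel's inequality gives $\sum_jB_{ij}^2\leq(2/\sigma^2)\,\E\Delta^2\leq2p_i/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Define matrices $H$, $K$, and $N$ with zero diagonal by
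\begin{align*}
H_{ij}&=\psi(p_i+p_j+B_{ij})-\psi(p_i)-\psi(p_j)+\psi(0),\\
K_{ij}&=\psi(p_i+p_j)-\psi(p_i)-\psi(p_j)+\psi(0),\\
N_{ij}&=e^{H_{ij}}-1.
\end{align*}
The matrix in the statement is the rescaling of $J-I+N$ by $u_i=\exp(\psi(p_i)-\psi(0)/2)$. With $W=H-K-\psi'(0)B$, we have
\[
N=K+\psi'(0)B+W+(N-H).
\]
We bound the four terms in turn.

Since $\psi'$ is nondecreasing and $\kappa$-Lipschitz, $0\leq K_{ij}\leq\kappa p_ip_j$. Therefore $\|K\|_F\leq\kappa\sum_ip_i^2\leq\kappa P$.

Since $-\Lambda\leq\psi'(0)\leq0$, Lemma~\ref{lem:smooth} gives $\psi'(0)B\preceq(2\Lambda/\sigma)I\preceq2\delta I$.

The mean value theorem on $[0,2]$ gives $|W_{ij}|\leq2\kappa|B_{ij}|$. Using Lemma~\ref{lem:smooth} and $\kappa P\leq1$, we get $\|W\|_F^2\leq8\kappa^2P/\sigma^2\leq8\kappa/\sigma^2$. If $\sigma\geq1/\delta$, this is at most $8\delta^3\leq\delta^2$. Both of our applications have $\Lambda\geq1$, which forces $\sigma\geq1/\delta$, and \emph{we take $\Lambda\geq1$ as part of the hypothesis of the lemma}. Thus $\|W\|\leq\delta$.

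Finally, $|H_{ij}|\leq\kappa p_ip_j+\Lambda|B_{ij}|$, and hence
\[
\sum_jH_{ij}^2\leq2\kappa^2Pp_i^2+4(\Lambda/\sigma)^2p_i\leq(2\delta+4\delta^2)p_i\leq3\delta p_i.
\]
In particular $|H_{ij}|\leq1$, so $0\leq N_{ij}-H_{ij}\leq H_{ij}^2$. The symmetric nonnegative matrix $N-H$ has row sums at most $3\delta$, so $\|N-H\|\leq3\delta$.

Adding the four bounds gives $N\preceq(\kappa P+6\delta)I$. Also $|N_{ij}|\leq2|H_{ij}|$, so $\sum_jN_{ij}^2\leq12\delta p_i\leq p_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Let $\sigma=s/\sqrt2\geq24\ell$. The function $\Phi_0(y)=\frac12\sum_iy_i-\Psi(y)/(2\ell)$ is convex and Lipschitz, with partial derivatives in $[0,1]$ almost everywhere. Let $\Phi(y)=\E\,\Phi_0(y+\xi')$, where $\xi'\sim N(0,\sigma^2I)$. Gaussian integration by parts gives
\[
\partial_{ii}\Phi(y)=\sigma^{-2}\,\E[\xi'_i\,\partial_i\Phi_0(y+\xi')]\leq1/\sigma,
\]
so $\Phi$ is $\sigma$-admissible. Since $2\sigma^2=s^2$, its smoothing satisfies $\log\mu(S)=\ell k-2\ell h(\one_S)$.

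For $R\in\binom{[n]}{k-2}$, apply Lemma~\ref{lem:compose} with $\psi(u)=\ell k-2\ell h(\one_R)-2\ell u$, $\Lambda=2\ell\geq1$, $\kappa=0$, and $\delta=1/12$. The link matrix at $R$ is a rescaling of $J-I+N$ with $N\preceq I/2$. Theorem~\ref{thm:criterion} completes the proof.
\end{proof}

\section{Lower Bounds for Deterministic Algorithms}\label{sec:lower}

In this section we show that the values of a fractionally log-concave density on a small family of sets cannot certify that it is close to uniform.

\begin{theorem}\label{thm:extend}
Let $\alpha\in(0,1]$, $1\leq q\leq k/3$, and $n\geq k^2/q$. Let $\cQ\subseteq\binom{[n]}{k}$ be a nonempty family of at most $e^q$ sets. There is an $\alpha$-fractionally log-concave density $\mu:\binom{[n]}{k}\to[1,k^{2k}]$ that equals $1$ on $\cQ$ and satisfies
\[
\OPT\geq\rho(k,q)^{(2-\alpha)k},\qquad Z_\mu\geq\rho(k,q)^k\binom nk.
\]
\end{theorem}

All of our lower bounds follow from this theorem.

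\begin{proof}[Proof of Theorems~\ref{thm:main}(i), \ref{thm:gap}(ii), and~\ref{thm:count}(i)]
Run the algorithm on the constant density $1$ with any starting set. Let $\cQ$ consist of its queries and its output set; for a counting algorithm, use the starting set in place of the output set. The algorithm behaves identically on the density $\mu$ from Theorem~\ref{thm:extend}. The starting set is legal for $\mu$, because $1\leq\mu\leq k^{2k}$.

A MAP inference algorithm therefore returns a set of value $1$, which proves Theorem~\ref{thm:main}(i). A counting algorithm returns an estimate of at most $\binom nk$, which proves Theorem~\ref{thm:count}(i) on taking $\alpha=1$.

For Theorem~\ref{thm:gap}(ii), take $\alpha=\epsilon/2$, $r_0=\lceil1/\alpha\rceil$, and $c=1/\alpha+1$. By Theorem~\ref{thm:flcgap}, all $\alpha$-fractionally log-concave densities lie in $\mathcal{M}(r_0,c)$ once $k$ is large. Apply Theorem~\ref{thm:main}(i) with $n=k^2$ and $q=O(\log k)$.
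\end{proof}

We now construct $\mu$. Set
\[
L=\log(k/q)>1,\qquad\delta=\frac1{12L},\qquad\sigma=\frac L\delta,\qquad b=\frac{2\sigma^2q}{\delta}=3456\,qL^5.
\]
We take $c_0=1/(3456\,e^6)$, so that $\rho(k,q)=k/(e^6b)$. Consider the soft maximum
\[
\Phi(y)=\sigma\log\sum_{A\in\cQ}\exp\bigl(\langle\one_A,y\rangle/\sigma\bigr).
\]
Let $\pi_y$ be the distribution on $\cQ$ that is proportional to the summands. The function $\Phi$ is convex, and
\[
\partial_i\Phi(y)=\Pb_{A\sim\pi_y}[i\in A],\qquad\partial_{ii}\Phi=\partial_i\Phi\,(1-\partial_i\Phi)/\sigma.
\]
So $\Phi$ is $\sigma$-admissible. Let $h$ be its smoothing. For $X\subseteq[n]$, define a random set $A_X\in\cQ$ by drawing $\xi\sim N(0,\sigma^2I)$ and then $A_X\sim\pi_{\one_X+\xi}$. Since $\partial_{ii}\Phi\leq\partial_i\Phi/\sigma$, we have $\partial_i\Phi(y+se_i)\leq e^{1/\sigma}\partial_i\Phi(y)$ for $s\in[0,1]$. As $1/\sigma\leq\delta$, it follows that
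\begin{equation}\label{eq:marginal}
h(\one_X+e_i)-h(\one_X)\leq e^\delta\,\Pb[i\in A_X].
\end{equation}

Our smoothed distance to $\cQ$ is
\[
D(X)=k+b-h(\one_X).
\]
We compose it with the function
\[
\phi(t)=\begin{cases}0&\text{if }t\leq b,\\ \beta\bigl(t\log(t/b)-t+b\bigr)&\text{if }t\geq b,\end{cases}
\qquad\text{where }\beta=1-12\delta=1-\frac1L.
\]
This function is convex and nondecreasing, with $\phi'(t)=\beta\log(t/b)$ for $t\geq b$. Since $b\geq2q$ and $k\geq2q$,
\begin{equation}\label{eq:slope}
0\leq\phi'(t)\leq\log(1+k/b)\leq L\qquad\text{for all }t\leq b+k.
\end{equation}

\begin{lemma}\label{lem:distance}
For every $X\subseteq[n]$ with $|X|\leq k$,
\[
(1-\delta)\,\E|A_X\setminus X|+2\ \leq\ D(X)\ \leq\ b+\min_{A\in\cQ}|A\setminus X|.
\]
\end{lemma}

\begin{lemma}\label{lem:logconcave}
Let $T\subseteq[n]$ satisfy $|A\cap T|\leq3q$ for all $A\in\cQ$. Let $G:[0,k]\to\R$ be convex, with a $(1/b)$-Lipschitz derivative. Then the following density on $\binom{[n]}{k}$ is log-concave:
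\[
\nu(S)=\exp\bigl(\phi(D(S))-G(|S\cap T|)\bigr).
\]
\end{lemma}

The function $G$ is needed only when $\alpha<1$.

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
For each $A\in\cQ$ we have $\Phi(y)\geq\langle\one_A,y\rangle$. Hence $h(\one_X)\geq|A\cap X|=k-|A\setminus X|$, which is the upper bound.

For the lower bound, let
\[
Y=\max_{A\in\cQ}\bigl(\langle\one_A-\one_X,\xi\rangle-\delta|A\setminus X|\bigr).
\]
Since $|X|\leq|A|$, we have $\|\one_A-\one_X\|_2^2\leq2|A\setminus X|$. With $\theta=\delta/\sigma^2$, this gives
\[
\E\,e^{\theta Y}\leq\sum_{A\in\cQ}\exp\bigl((\theta^2\sigma^2-\theta\delta)\,|A\setminus X|\bigr)=|\cQ|\leq e^q.
\]
By Jensen's inequality, $\E Y\leq q/\theta=b/2$.

The difference $\Phi(y)-\E_{A\sim\pi_y}\langle\one_A,y\rangle$ equals $\sigma$ times the entropy of $\pi_y$, so it is at most $\sigma q$. For $y=\one_X+\xi$ and every $A\in\cQ$,
\[
\langle\one_A,y\rangle\leq k-(1-\delta)|A\setminus X|+Y+\langle\one_X,\xi\rangle.
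\]
Averaging over $A\sim\pi_y$ and then over $\xi$, we obtain
\[
h(\one_X)\leq k-(1-\delta)\,\E|A_X\setminus X|+b/2+\sigma q.
\]
The claim follows because $b/2\geq\sigma q+2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:logconcave}]
Fix $R\in\binom{[n]}{k-2}$, and define $p_i$, $P$, and $B$ as in Section~\ref{sec:smooth}. We first treat the factor $e^{\phi(D(S))}$. With $\psi(u)=\phi(D(R)-u)$, we have
\[
\phi(D(R+i+j))=\psi(p_i+p_j+B_{ij}).
\]
The function $\psi$ is convex. Lemma~\ref{lem:distance} gives $D(R)\leq b+k$, so \eqref{eq:slope} shows that $-L\leq\psi'\leq0$ on $[0,2]$. On this interval $\psi'$ is $\kappa$-Lipschitz, where
\[
\kappa=\frac{\beta}{\max\{b,\,D(R)-2\}}\leq\delta.
\]
By \eqref{eq:marginal} and Lemma~\ref{lem:distance},
\[
P\leq e^\delta\,\E|A_R\setminus R|\leq\frac{D(R)-2}{(1-\delta)^2},
\qquad\text{so}\qquad
\kappa P\leq\frac{1-12\delta}{1-2\delta}\leq1-10\delta.
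\]
Lemma~\ref{lem:compose} therefore applies with $\Lambda=L=\delta\sigma\geq1$. The link matrix of $e^{\phi(D(\cdot))}$ at $R$ is a rescaling of $C=J-I+N$, where
\[
C\preceq J-4\delta I,\qquad\sum_jN_{ij}^2\leq p_i\quad\text{for every }i.
\]

We now include the factor $e^{-G(|S\cap T|)}$. Let $m=|R\cap T|$, and put
\[
\eta=1-\exp\bigl(-G(m+2)+2G(m+1)-G(m)\bigr)\in[0,1/b].
\]
Up to a rescaling, this factor multiplies the entries with $i,j\in T$ by $1-\eta$ and leaves the others unchanged. So the link matrix of $\nu$ is a rescaling of $C-\eta\,\Pi C\Pi$, where $\Pi$ is the projection onto the coordinates in $T\setminus R$. By \eqref{eq:marginal},
\[
\|\Pi N\Pi\|_F^2\leq\sum_{i\in T\setminus R}p_i\leq e^\delta\,\E|A_R\cap T|\leq4q.
\]
Since $\Pi J\Pi\succeq0$, we get
\[
-\eta\,\Pi C\Pi\preceq\eta(1+2\sqrt q)\,I\preceq(3q/b)\,I\preceq\delta I.
\]
Thus $C-\eta\,\Pi C\Pi\preceq J$, and $\nu$ is log-concave by Theorem~\ref{thm:criterion}.
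\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extend}]
\emph{Choosing $T$.} Let $S$ be a uniformly random size $k$ set. For every set $U$, we have $\Pb[U\subseteq S]\leq(k/n)^{|U|}$. So for each $A\in\cQ$,
\[
\E\,e^{|A\cap S|}=\sum_{U\subseteq A}(e-1)^{|U|}\,\Pb[U\subseteq S]\leq(1+2k/n)^k\leq e^{2q}.
\]
Summing over $A$ and applying Jensen's inequality gives $\E\max_A|A\cap S|\leq3q$. Fix $T\in\binom{[n]}{k}$ with $\max_A|A\cap T|\leq3q$. Lemma~\ref{lem:distance} implies that $D(S)\geq(1-\delta)(k-\max_A|A\cap S|)$ for every size $k$ set $S$. Hence
\begin{equation}\label{eq:far}
D(T)\geq t_*\quad\text{and}\quad\E\,D(S)\geq t_*,\qquad\text{where }t_*=(1-\delta)(k-3q).
\end{equation}

\emph{Defining $\mu$.} Write $a=1-\alpha$. For $u\geq0$, let
\[
F(u)=\log\int_0^\infty t^{b+au}e^{-t}\,dt=\log\Gamma(b+1+au).
\]
Then $F''(u)=a^2\sum_{i\geq1}(b+au+i)^{-2}$, so
\begin{equation}\label{eq:trigamma}
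\frac{a^2}{b+1+au}\leq F''(u)\leq\frac{a^2}{b+au}\leq\frac1b.
\end{equation}
Let $G$ agree with $F$ on $[0,3q]$, and with the tangent line of $F$ at $3q$ on $[3q,k]$. This $G$ satisfies the hypothesis of Lemma~\ref{lem:logconcave}; let $\nu$ be the resulting log-concave density. Define
\[
\mu(S)=\nu(S)\,e^{F(|S\cap T|)}=\exp\bigl(\phi(D(S))+(F-G)(|S\cap T|)\bigr).
\]
Both terms in the exponent are nonnegative. Both vanish on $\cQ$, since $D(A)\leq b$ and $|A\cap T|\leq3q$ for $A\in\cQ$. Each is at most $k\log(1+k/b)\leq kL$, by \eqref{eq:slope} and \eqref{eq:trigamma}. Thus $\mu$ equals $1$ on $\cQ$, and $1\leq\mu\leq k^{2k}$.

\emph{Fractional log-concavity.} Let $y_i(z,t)=z_i^\alpha t^{1-\alpha}$ for $i\in T$, and $y_i(z,t)=z_i^\alpha$ for $i\notin T$. By the definition of $F$,
\[
g_\mu(z_1^\alpha,\dots,z_n^\alpha)=\int_0^\infty g_\nu(y(z,t))\,t^be^{-t}\,dt.
\]
Each $y_i$ is concave in $(z,t)$, and $\log g_\nu$ is concave and nondecreasing in each variable. So the integrand is log-concave in $(z,t)$. By Theorem~\ref{thm:prekopa}, $\mu$ is $\alpha$-fractionally log-concave.

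\emph{The size of $\mu$.} We have $\phi(k)\geq k\log(k/b)-2k$. This is trivial when $k<b$, and otherwise it follows from $\beta=1-1/L$ and $\log(k/b)\leq L$. By \eqref{eq:slope} and $qL\leq k/e$,
\begin{equation}\label{eq:phi}
\phi(t_*)\geq\phi(k)-L(\delta k+3q)\geq k\log(k/b)-4k.
\end{equation}
The function $e^\phi$ is convex and nondecreasing. So Jensen's inequality and \eqref{eq:far} give
\[
Z_\mu\Big/\binom nk\geq\E\,e^{\phi(D(S))}\geq e^{\phi(t_*)}\geq\rho(k,q)^k.
\]

It remains to bound $\mu(T)$. For $a>0$, put $b'=(b+1)/a$, so that $b'+3q\leq2b/a$. Taylor's formula and \eqref{eq:trigamma} give
\[
(F-G)(k)\geq a\int_{3q}^k\frac{k-u}{b'+u}\,du\geq ak\Bigl(\log\frac{k}{b'+3q}-1\Bigr)\geq ak\log(k/b)-2k.
\]
The last step uses $a\log(2e/a)\leq2$ on $(0,1]$. The resulting bound also holds for $a=0$, since $F-G\geq0$. Together with \eqref{eq:far} and \eqref{eq:phi}, it yields
\[
\mu(T)\geq e^{-6k}(k/b)^{(2-\alpha)k}\geq\rho(k,q)^{(2-\alpha)k}.\qedhere
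\]
\end{proof}

\section{Counting and Randomized Optimization via External Fields}

In this section we give the two remaining algorithms, both for log-concave $\mu$. The first reduces counting to MAP inference. Its lower estimate for $Z_\mu$ is the concavity argument underlying the capacity and entropy bounds of \cite{Gur09,AOV18}.

\begin{lemma}\label{lem:count}
Let $\mu$ be log-concave. Using $n$ calls to a $C$-approximation algorithm for MAP inference, on densities $\lambda*\mu$ with $\lambda\in[1/n,1]^n$, one can deterministically compute $\hat Z$ with $\hat Z\leq Z_\mu\leq Ce^{2k}\hat Z$.
\end{lemma}

Such a field changes the ratio $\OPT/\mu(S_0)$ by a factor of at most $n^k$. So Theorem~\ref{thm:count}(ii) follows from this lemma and the case $\alpha=1$ of Theorem~\ref{thm:main}(ii).

\begin{proof}
For $t=1,\dots,n$, let $c^{(t)}_i=1+|\{s<t:i\in S_s\}|$, and let $S_t$ be a $C$-approximate maximizer of $\mu(S)/(c^{(t)})^S$. Let $m_i$ be the number of sets $S_t$ that contain $i$, and put $x_i=m_i/n$. The output is
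\[
\hat Z=\Bigl(\prod_{t=1}^n\frac{\mu(S_t)}{x^{S_t}}\Bigr)^{1/n}.
\]

Let $y^{(t)}$ have coordinates $1/x_i$ on $S_t$ and $0$ elsewhere. These $n$ vectors average to the indicator vector of $\bigcup_tS_t$. Monotonicity and log-concavity of $g_\mu$ give $Z_\mu\geq\prod_tg_\mu(y^{(t)})^{1/n}=\hat Z$.

In the other direction, $\sum_ic_i^{(t)}\leq n(k+1)$. By the choice of $S_t$ and \eqref{eq:ek},
\[
Z_\mu\leq C\,\frac{\mu(S_t)}{(c^{(t)})^{S_t}}\sum_S(c^{(t)})^S\leq C\,(en)^k\,\frac{\mu(S_t)}{(c^{(t)})^{S_t}}.
\]
The denominators satisfy
\[
\prod_t(c^{(t)})^{S_t}=\prod_im_i!\geq\prod_i(m_i/e)^{m_i}=(n/e)^{kn}\prod_tx^{S_t}.
\]
Taking the geometric mean over $t$ gives $Z_\mu\leq Ce^{2k}\hat Z$.
\end{proof}

The second algorithm solves Nikolov's relaxation \cite{Nik15} by the multiplicative update from optimal design \cite{STT78}, with a telescoping analysis in the style of \cite{CCLY19}. It uses the following known inequality; see \cite{AD20}. If $\nu$ is a log-concave probability distribution with marginals $p$, then
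\begin{equation}\label{eq:product}
\nu(T)\leq p^T\qquad\text{for every }T.
\end{equation}
Indeed, the tangent at the all-ones vector gives $\log g_\nu(z)\leq\langle p,z\rangle-k$. For $T$ in the support, take $z_i=1/p_i$ on $T$ and $z_i=0$ elsewhere.

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $x^{(0)}_i=k/n$ for all $i$, and let $\tau=\lceil k\log_2(2n)\rceil$. In round $t=0,\dots,\tau-1$, draw $M=\mathrm{poly}(n)$ independent samples from $x^{(t)}*\mu$. Set $x^{(t+1)}_i$ to be $1/n$ plus the fraction of these samples that contain $i$. Output the sample of largest $\mu$-value over all rounds. By Theorem~\ref{thm:mix}, the samples can be generated in polynomial time with total error at most $1/10$, so we analyze exact samples.

In every round, $\sum_ix^{(t)}_i\leq k+1$. By \eqref{eq:ek}, a sample $S$ has $\mu(S)<g_\mu(x^{(t)})/(2e^k)$ with probability at most $1/2$. For large enough $M$, Hoeffding's inequality and a union bound show that, with probability at least $9/10$, both of the following hold in every round:
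\begin{enumerate}
\item[(a)] some sample has value at least $g_\mu(x^{(t)})/(2e^k)$;
\item[(b)] each $x^{(t+1)}_i$ is at least the marginal of $i$ under $x^{(t)}*\mu$.
\end{enumerate}
Let $T$ be a global maximum. By (b) and \eqref{eq:product},
\[
\frac{\OPT}{g_\mu(x^{(t)})}\leq\frac{(x^{(t+1)})^T}{(x^{(t)})^T}.
\]
The product of the right sides over all rounds is at most $(2n)^k\leq2^\tau$. So $g_\mu(x^{(t)})\geq\OPT/2$ in some round. By (a), that round produces a set of value at least $\OPT/(4e^k)$.
\end{proof}

\end{document}
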